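# Covariate Adjustment without Changing the Response Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies covariate adjustment in difference-in-differences with a continuous dose. Adjustment leaves the level margin of Yu (2026a) unchanged, but residualizing the dose reweights the response margin across doses and units. We ask whether this reweighting can be avoided, and at what variance. Suppose that dose and covariates are jointly log-concave within a cohort. We show that some adjustment removes every covariate-specific trend, keeps the unadjusted dose weights exactly, and represents a fraction $1-\epsilon$ of the units at every dose. Its variance is at most $C/\epsilon$ times that of residualization, where $C$ depends neither on the number of covariates nor on how well they predict the dose. The order $1/\epsilon$ is sharp. With a known design and a Lipschitz response, the exact margin is therefore estimable at the cube-root rate, and in general no faster. We provide an estimator that attains the optimal weights for fixed $\epsilon$ without knowledge of the design.

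## 1 Introduction

Yu (2026a) separates each cohort-time comparison with a continuous dose into two margins. The level margin is the cohort's average effect at its realized doses. The response margin averages causal derivatives with the dose weights of the within-cohort OLS slope. When parallel trends is credible only conditional on covariates, both estimators must be adjusted. The level margin is the same parameter afterward, but residualizing the dose produces a different response index. A gap between the adjusted and unadjusted slopes then mixes the removal of confounding with a change of target. This paper asks whether the change of target is necessary.

We consider adjustments that remove all covariate-specific trends, give no unit negative weight, and keep the total weight at each dose fixed. We allow a share $\epsilon$ of the weight to move between units with the same dose. At $\epsilon=0$ the weights are those of the original response margin.

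We show that such adjustments exist for every $\epsilon>0$ in every log-concave design. Their variance exceeds that of residualization by a factor of order at most $1/\epsilon$, with a universal constant. A matching lower bound holds for every strength of the dose-covariate relation. The dose weights can thus be kept at bounded cost, whereas keeping the weight of every unit can have infinite cost.

The difficulty is that the comparison with residualization involves only the average residual dose variance, while the weights must be matched at every dose. At some doses almost no residual variation may remain. The main step is a Hardy-type inequality showing that the OLS weight is always small enough at those doses.

The paper builds on the decomposition into causal response and selection in Callaway, Goodman-Bacon, and Sant'Anna (2026) and on the OLS weights of Yitzhaki (1996). The closest work is Hines, Diaz-Ordaz, and Vansteelandt (2024) and Yu (2026b), who minimize variance over weighted average derivatives with the weights left free. Under homoskedasticity their solution is residualization. Newey and Stoker (1993) instead fix the weights and require a boundary condition that can fail here. We bound the variance between these two extremes.

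Other work addresses related comparisons. Løken, Mogstad, and Wiswall (2012) and Lochner and Moretti (2015) compare estimators under common weights when treatment takes finitely many values. Crump et al. (2009) and Branson et al. (2023) trim units with poor overlap. Zhang, Chen, and Giessing (2026) estimate the average derivative at a given dose without positivity, and Zhang and Chen (2025) restrict inverse weighting to the interior of the conditional support. We also discard units near the edge of that support, but in a way that fixes the dose weights and gives a dimension-free bound. The subpopulation interpretation follows Poirier and Słoczyński (2026), and the estimator adapts the minimax balancing method of Hirshberg and Wager (2021).

Section 2 defines the targets and adjustments, and Section 3 interprets them. Section 4 gives the variance bounds, Section 5 develops estimation, and Section 6 concludes. Proofs are in the appendices.

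## 2 Setup

This section fixes one cohort-time comparison and defines the adjustments to be compared.

### 2.1 Cohort-time target parameters

Fix a cohort $g$ and a date $t\ge g$. All expectations condition on membership in the cohort, and $\|\cdot\|$ is the $L_2$ norm. Let $D$ be the dose, $X\in\mathbb R^k$ the pre-treatment covariates, and $Y$ the outcome change from $g-1$ to $t$. We maintain consistency and no anticipation, so $Y=U+\tau(D)$, where $U$ is the untreated change and $\tau(u)$ is the effect of dose $u$.

**Assumption 1 (Design).** $E[D^2]<\infty$, and $(D,X)$ has a density $f$ with respect to Lebesgue measure in $d$ and a $\sigma$-finite measure in $x$. The dose density $p$ and each function $f(\cdot,x)$ are positive exactly on an interval.

Write $\mu=E[D]$, $V=\operatorname{Var}(D)$, $e(X)=E[D\mid X]$, and $V^{(X)}=E[(D-e(X))^2]$. The unadjusted and residualized indices are $\theta_R=E[\alpha Y]$ and $\theta_R^{(X)}=E[\alpha^{(X)}Y]$, where
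$$\alpha=\frac{D-\mu}{V},\qquad \alpha^{(X)}=\frac{D-e(X)}{V^{(X)}}.$$
The response weight and the corresponding weight per unit are
$$W(d)=E[\alpha\,\mathbf 1\{D>d\}],\qquad \kappa(d)=W(d)/p(d).$$
The function $W$ is a continuous probability density, positive exactly on the interior $J$ of the dose support. We write $\kappa$ for $\kappa(D)$.

**Assumption 2 (Conditional response parallel trends and smoothness).** (i) $E[U^2+\tau(D)^2]<\infty$ and $E[U\mid D,X]=E[U\mid X]$. (ii) The surface $\tau_x(u\mid d)=E[\tau(u)\mid D=d,X=x]$ has a measurable version that is continuously differentiable in $(u,d)$, with derivatives bounded uniformly in $x$. (iii) $\tau_X(D\mid D)=E[\tau(D)\mid D,X]$.

Let $A(d,x)$ and $S(d,x)$ be the derivatives of $\tau_x$ in its first and second arguments, evaluated at $(d,d)$. They are the conditional causal response and the conditional selection on gains. The regression $m(d,x)=E[Y\mid D=d,X=x]$ satisfies $\partial_dm=A+S$. The average causal response on the treated is $ACRT(d\mid d)=E[A\mid D=d]$. The causal response margin of Yu (2026a) is therefore
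$$\theta_R^{\mathrm{causal}}=\int W(d)\,ACRT(d\mid d)\,\mathrm dd=E[\kappa A].\tag{1}$$
Like the level margin, it is defined without reference to $X$.

### 2.2 Adjustments and their weights

An *adjustment* is a square-integrable function $a(D,X)$ with $E[a\mid X]=0$. Under Assumption 2(i), $E[aU]=0$ whatever the covariate-specific trends. The derivative weight of $a$ is
$$w_a(d,x)=\frac1{f(d,x)}\int_d^\infty a(s,x)f(s,x)\,\mathrm ds .$$
If $\phi\in L_2$ is Lipschitz in $d$, uniformly in $x$, then
$$E[a\phi]=E[w_a\,\partial_d\phi].\tag{2}$$
This identity appears in Hines et al. (2024) and Yu (2026b). It follows by writing $\phi(D,X)-\phi(\mu,X)$ as an integral and applying Fubini's theorem. The same calculation gives $E|w_a|\le V^{1/2}\|a\|$.

For $\epsilon\in[0,1]$, let $\mathcal A_\epsilon$ be the set of adjustments satisfying
$$w_a\ge0,\qquad E[w_a\mid D]=\kappa,\qquad E|w_a-\kappa|\le2\epsilon.\tag{3}$$
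The second condition keeps the dose weights. The third limits the share of weight moved between units to $\epsilon$, and is redundant at $\epsilon=1$. Define
$$\mathcal V(\epsilon)=\inf_{a\in\mathcal A_\epsilon}E[a^2],$$
with $\inf\emptyset=\infty$. Under homoskedasticity, $E[a^2]$ is proportional to the variance criterion of Hines et al. (2024). Conditions (2) and (3) give $E[a(D-e(X))]=1$, so
$$\mathcal V(\epsilon)\ge1/V^{(X)}=E[(\alpha^{(X)})^2].$$
Residualization is thus the benchmark.

## 3 Identification

This section shows what the conditions in (3) deliver. The first result concerns the dose weights alone.

**Proposition 1 (Irrelevant covariates).** *Under Assumption 1, the following are equivalent for an adjustment $a$:*

1. *$E[w_a\mid D]=\kappa$;*
2. *$E[a\mid D]=\alpha$;*
3. *$E[aY]=\theta_R$ for every $Y\in L_2$ with $E[Y\mid D,X]=E[Y\mid D]$.*

*Residualization has these properties if and only if $E[e(X)\mid D]$ is affine in $D$. Otherwise, some outcome that depends only on $D$ has $\theta_R=1$ and $\theta_R^{(X)}=-1$.*

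Keeping the dose weights is therefore exactly what prevents an irrelevant covariate from moving the index.

**Proposition 2 (Causal interpretation).** *Suppose Assumptions 1 and 2 hold and $a\in\mathcal A_\epsilon$.*

*(i) If $|S(d,x)|\le\bar s(d)$ and $|A(d,x)-v(d)|\le\Delta/2$ for some measurable $v$, then*
$$\big|E[aY]-\theta_R^{\mathrm{causal}}\big|\le\epsilon\Delta+\int W(d)\bar s(d)\,\mathrm dd.$$

*(ii) Suppose $\epsilon<1$ and $w_a\le\kappa/(1-\epsilon)$. Retain each unit, by an independent draw, with probability $(1-\epsilon)w_a/\kappa$. The retained share is $1-\epsilon$ at every dose. If $S=0$, then $E[aY]$ is the causal response margin of the retained subpopulation.*

The selection term in part (i) uses the same weights as the unadjusted sensitivity bound of Yu (2026a). The other term depends only on heterogeneity among units with the same dose. Curvature of the dose-response relation does not enter.

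## 4 The cost of preserving the margin

This section bounds $\mathcal V(\epsilon)$ from above and below in log-concave designs, and then gives an exact formula for the cost of the dose weights alone.

### 4.1 A dimension-free upper bound

**Assumption 3 (Log-concave design).** Within the cohort, $(D,X)$ has a log-concave density on $\mathbb R^{1+k}$.

Assumption 3 implies Assumption 1. It allows sharp boundaries and does not require every dose to occur at every covariate value. It also survives common forms of selection into cohorts. If dose, covariates, and a latent adoption index are jointly Gaussian, conditioning on a positive dose and an interval of the index leaves a log-concave distribution.

**Theorem 1 (Preserving the response margin).** *Suppose Assumption 3 holds and $0<\epsilon\le1/10$. There is an $a\in\mathcal A_\epsilon$ with $w_a\le\kappa/(1-\epsilon)$ and*
$$E[a^2]\le\frac{600}{\epsilon\,V^{(X)}}.$$

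The bound is uniform in $k$ and in $V^{(X)}/V$. Taking $\epsilon=1/10$ shows that the dose weights can always be kept, with nonnegative unit weights, at a universal multiple of the residualized variance. We have not optimized the constant.

The theorem also applies when $D$ is independent of $X$ given an index of $X$ that is jointly log-concave with $D$. An adjustment for the index is then an adjustment for $X$, with the same weights and the same $V^{(X)}$.

### 4.2 Sharpness

The only candidate for $\mathcal A_0$ is $-\partial_d(\kappa f)/f$. In a Gaussian design $\kappa=1$ and this candidate is $\alpha^{(X)}$, so residualization already preserves the margin. A boundary changes the conclusion.

For $\varrho\in[0,1)$, let $(X,X')$ be uniform on the unit disc and set
$$D=2+\varrho X+\sqrt{1-\varrho^2}\,X'.\tag{4}$$
This design is log-concave, has positive doses, and satisfies $V^{(X)}/V=1-\varrho^2$.

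**Theorem 2 (Lower bound).** *In design (4), $\mathcal A_0$ is empty, and for $0<\epsilon\le1/10$,*
$$\mathcal V(\epsilon)\ge\frac1{200\,\epsilon\,V^{(X)}}.$$

The two theorems determine the worst-case rate for the exact margin. Consider outcomes with $|Y|\le1$ and $m$ 1-Lipschitz in $d$, with no smoothness in $x$. The target is $E[\kappa\,\partial_dm]$, which equals (1) when $S=0$.

**Corollary 1 (Cube-root rate).** *Suppose $f$ is known, the cohort sample is i.i.d. of size $n$, and $nV^{(X)}\ge1000$. Under Assumption 3, the minimax mean squared error is at most $604\,(nV^{(X)})^{-2/3}$. In design (4) it is at least $(nV^{(X)})^{-2/3}/250$.*

Without covariates the target is the OLS slope and is estimable at the root-$n$ rate. Adjustment can destroy that rate even at $\varrho=0$, where $X$ does not predict the mean dose.

### 4.3 Dose weights in general designs

Some restriction on the joint distribution is needed. Let $D$ be uniform on $(1,3)$ and $X=\mathbf 1\{D>2\}$. The marginal and conditional dose densities are all uniform. Yet every adjustment has $E[aX]=0$ while $E[\alpha X]>0$, so none keeps the dose weights.

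A general criterion is available if negative unit weights are allowed. Let $D_0=D$. Given $D_j$, draw a covariate from its distribution given that dose, and then draw $D_{j+1}$ given that covariate.

**Proposition 3 (Exact cost of the dose weights).** *Under Assumption 1,*
$$\inf\{E[a^2]:E[a\mid X]=0,\ E[a\mid D]=\alpha\}=\frac1V\sum_{j=0}^\infty\operatorname{Corr}(D_0,D_j).$$
*If the sum is finite, the infimum is attained. If, in addition, $Y$ has an additive least-squares projection $u(D)+v(X)$, the minimizer gives $E[aY]=E[\alpha u(D)]$.*

The cheapest such index is thus the OLS slope of the dose component of an additive model. The proof uses the resolvent argument of Kipnis and Varadhan (1986), and the additive projection parallels Bickel, Ritov, and Wellner (1991). Under Assumption 3, Theorem 1 places the sum between $V/V^{(X)}$ and $6000\,V/V^{(X)}$.

## 5 Estimation and inference

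The adjustment in Theorem 1 is built from $f$. This section recovers the optimal adjustment from data without estimating a conditional density or its score.

Let $\mathcal B=\mathcal B_0\times\mathcal B_1$ be a known compact box containing the support of $(D,X)$. Let $\mathcal F$ be the unit ball of the Hölder space $C^\beta(\mathcal B)$, with $\beta>(k+3)/2$. Let $\mathcal L$ contain the 1-Lipschitz functions on $\mathcal B_0$ that are bounded by one.

**Assumption 4 (Estimation conditions).** The cohort observations are i.i.d., $Y$ is bounded, and $m$ agrees on the support with an unknown finite multiple of an element of $\mathcal F$.

Write $\mathbb P_n$ for the sample mean and $\|a\|_n^2=\mathbb P_n[a^2]$. Let $\hat\alpha$ and $\widehat W$ be the sample versions of $\alpha$ and $W$. Divide $\mathcal B_0$ into $K_n$ equal bins, where $K_n\to\infty$ and $K_n/n\to0$. On each occupied bin $C$, set $\hat\kappa=\int_C\widehat W/\mathbb P_n(D\in C)$.

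For vectors $a,w\in\mathbb R^n$, define the imbalance
$$I_n(a,w)=\sup_{\phi\in\mathcal F}\big|\mathbb P_n[a\phi-w\,\partial_d\phi]\big|+\sup_{v\in\mathcal L}\Big|\mathbb P_n[wv(D)]-\int\widehat Wv\Big|.$$
The first term measures the failure of (2), and the second the departure from the sample OLS dose weights. Let $(\hat a,\hat w)$ solve the convex program
$$\min_{a,w}\ \|a\|_n^2+nI_n(a,w)^2\quad\text{subject to}\quad w\ge0,\quad\mathbb P_n|w-\hat\kappa|\le2\epsilon.\tag{5}$$
The estimator is $\hat\theta=\mathbb P_n[\hat aY]$. Its sample target is $\theta_n=\mathbb P_n[\hat w\,\partial_dm]$. When $S=0$, this target weights the sampled units' conditional causal responses nonnegatively.

**Theorem 3 (Optimal feasible adjustment).** *Suppose Assumptions 3 and 4 hold, and fix $\epsilon\in(0,1]$. A unique $a_\epsilon\in\mathcal A_\epsilon$ attains $\mathcal V(\epsilon)$, and:*

*(i) $\|\hat a-a_\epsilon\|_n\to_p0$, $I_n(\hat a,\hat w)=o_p(n^{-1/2})$, and $\hat\theta\to_pE[a_\epsilon Y]$;*

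*(ii) with $\Sigma=E[a_\epsilon^2(Y-m)^2]$,*
$$\sqrt n(\hat\theta-\theta_n)=\sqrt n\,\mathbb P_n[a_\epsilon(Y-m)]+o_p(1)\to_dN(0,\Sigma);$$

*(iii) $\mathbb P_n[\hat a^2(Y-\hat m)^2]\to_p\Sigma$ for any uniformly bounded $\hat m$ with $\|\hat m-m\|_n\to_p0$.*

The estimator attains the design's own optimum $\mathcal V(\epsilon)$, so the constant in Theorem 1 plays no role in its implementation. Program (5) uses no outcomes. One solution serves every outcome date of the cohort, and the expansions in part (ii) can be stacked over dates.

## 6 Conclusion

The change of target under residualization is largely avoidable in log-concave designs. The original dose weights can be kept at bounded relative variance. All but a share $\epsilon$ of the units at each dose can be kept as well, at a worst-case cost of order $1/\epsilon$. The level margin is preserved exactly by adjustment, while exact preservation of the response margin can cost the root-$n$ rate.

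The results have three limits. The bounds are sharp in order but not in their constants. The upper bound in Corollary 1 uses a known design. The feasible estimator requires smoothness that grows with the number of covariates, and its confidence intervals cover the sample-weighted target.

## Appendix A. Proofs for identification

*Proof of Proposition 1.* Integrating $w_af$ over $x$ gives
$$p(d)E[w_a\mid D=d]=E[a\,\mathbf 1\{D>d\}].$$
This equals $W(d)$ for almost every $d$ if and only if $E[a\mid D]=\alpha$. Statement 3 says that $E[(a-\alpha)u(D)]=0$ for all $u\in L_2$, which is statement 2.

The function $E[\alpha^{(X)}\mid D]=(D-E[e(X)\mid D])/V^{(X)}$ has mean zero and covariance one with $D$. It therefore equals $\alpha$ if and only if it is affine. Otherwise the two functions are linearly independent, and some $u(D)$ has inner product $1$ with $\alpha$ and $-1$ with $E[\alpha^{(X)}\mid D]$. ∎

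*Proof of Proposition 2.* By (2), $E[aY]=E[w_a(A+S)]$. Since $E[w_a-\kappa\mid D]=0$,
$$E[aY]-\theta_R^{\mathrm{causal}}=E[(w_a-\kappa)(A-v(D))]+E[w_aS].$$
The first term is bounded in absolute value by $\epsilon\Delta$, and the second by $E[w_a\bar s(D)]=\int W\bar s$.

For part (ii), the retention probability has conditional mean $1-\epsilon$ given $D$. Retained units therefore have the original dose distribution and the original $\kappa$. Their density is $w_af/\kappa$, so (1) evaluated in this subpopulation is $E[w_aA]$. ∎

## Appendix B. Proofs of the variance bounds

We use three known results. Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave variable $D$ with mean zero and variance one satisfies $E[D^4]\le9$ (Eitan, 2021, Theorem 4). It also satisfies $\operatorname{Var}u(D)\le12E[u'(D)^2]$ for Lipschitz $u$ (Bobkov, 1999, Corollary 4.3).

We also use three standard facts from reliability theory (Barlow and Proschan, 1965). If $Q\ge0$ and $\bar F(s)=P(Q\ge s)$ is log-concave, then
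$$E[\log\bar F(Q)]\ge-1,\qquad \bar F(\delta E[Q])\ge e^{-\delta}\ \ (0\le\delta\le1),\qquad E[Q^2]\le2E[Q]^2.\tag{B.1}$$
The first follows from $P(\bar F(Q)\le u)\le u$. Jensen's inequality then gives the second at $\delta=1$, and log-concavity extends it to smaller $\delta$. The third follows by integrating $\bar F(s+s')\le\bar F(s)\bar F(s')$ over $s,s'\ge0$.

### B.1 Depth within the conditional dose distribution

Take $f$ upper semicontinuous. Add a variable $Z$ so that $(D,X,Z)$ is uniform on
$$\mathcal K=\{(d,x,z):0<z\le f(d,x)\}.$$
For $z>0$, the section $\{d:f(d,x)\ge z\}$ is a compact interval or is empty. Let the *depth* $R(d,x,z)$ be the distance from $d$ to the complement of this section. It is 1-Lipschitz in $d$, with $|\partial_dR|\le\mathbf 1_{\mathcal K}$ almost everywhere.

On $\mathcal K$, $R\ge s$ if and only if $z\le\min\{f(d-s,x),f(d+s,x)\}$. Hence, for $s\ge0$,
$$P(R\ge s\mid D=d)=\frac{H(d,s)}{p(d)},\qquad H(d,s)=\int\min\{f(d-s,x),f(d+s,x)\}\,\mathrm dx.$$
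By Prékopa's theorem, $H$ is log-concave on $\mathbb R^2$. For $d\in J$ it is positive, and therefore continuous, near $(d,0)$, with $H(d,0)=p(d)$. Both the conditional and the unconditional survival functions of $R$ are log-concave. Define
$$h(d)=\int_0^\infty H(d,s)\,\mathrm ds,\qquad \ell(d)=\frac{h(d)}{p(d)}=E[R\mid D=d],\qquad r=E[R].$$

**Lemma B.1 (Mean depth).** *(i) $P(R<\delta\ell(D)\mid D)\le\delta$ for $\delta\in[0,1]$. (ii) $h$ and $\ell$ are positive and locally Lipschitz on $J$, with $|\ell'|\le2$. (iii) $V^{(X)}\le4r^2$.*

*Proof.* Part (i) follows from (B.1).

For (ii), positivity follows from that of $H$ near $(d,0)$. Since $h(d)=\iint R\,\mathrm dx\,\mathrm dz$, the function $h$ is absolutely continuous with $|h'|\le p$. The log-concave density $p$ is locally Lipschitz on $J$. Where it is differentiable,
$$H(d,s)\le\min\{p(d-s),p(d+s)\}\le p(d)\exp\{-s|p'(d)|/p(d)\}.$$
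Integration over $s$ gives $\ell|p'|/p\le1$. Thus $|\ell'|\le|h'|/p+\ell|p'|/p\le2$.

For (iii), condition on $(X,Z)$. Then $D$ is uniform on an interval with some length $L$ and midpoint $M$, and $R$ is uniform on $[0,L/2]$. Hence $E[L]=4r$ and $E[L^2]=12E[R^2]$. For fixed $X$ the intervals are nested, so any two satisfy $|M-M'|\le|L-L'|/2$. It follows that $\operatorname{Var}(M\mid X)\le\operatorname{Var}(L\mid X)/4$, and
$$V^{(X)}=\frac{E[L^2]}{12}+E[\operatorname{Var}(M\mid X)]\le E[R^2]+\frac{\operatorname{Var}(L)}4=4\operatorname{Var}(R)\le4r^2.$$
The last step uses (B.1). ∎

**Lemma B.2 (Differential inequality).** *For almost every $d\in J$,*
$$r\,p(d)\le3h(d)-(d-\mu)h'(d).$$

*Proof.* Let $\bar p=\sup p$. We first recall the entropy bound $E[\log p(D)]\ge\log\bar p-1$ (Bobkov and Madiman, 2011). For $d_0\in J$, concavity gives
$$\log p(d_0)\le\log p(D)+(d_0-D)p'(D)/p(D).$$
Integration by parts shows that the last term has mean at most one, because both boundary terms are nonpositive. Taking the supremum over $d_0$ proves the bound.

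Jensen's inequality and the first fact in (B.1), applied given $D$, now yield
$$\log H(\mu,r)\ge E[\log H(D,R)]\ge E[\log p(D)]-1\ge\log\bar p-2.$$
For $\lambda\in(0,1)$, put $d_\lambda=(1-\lambda)d+\lambda\mu$. Since $H\le\bar p$, log-concavity implies
$$H(d_\lambda,\lambda r+(1-\lambda)s)\ge H(d,s)^{1-\lambda}H(\mu,r)^\lambda\ge e^{-2\lambda}H(d,s).$$
Splitting the integral for $h(d_\lambda)$ at $\lambda r$ gives
$$h(d_\lambda)\ge\int_0^{\lambda r}H(d_\lambda,s)\,\mathrm ds+(1-\lambda)e^{-2\lambda}h(d).$$
Subtract $h(d)$, divide by $\lambda$, and let $\lambda\downarrow0$. At a point where $h$ is differentiable, continuity of $H$ at $(d,0)$ gives $-(d-\mu)h'(d)\ge rp(d)-3h(d)$. ∎

**Lemma B.3 (Hardy inequality for the response weight).** $E[\kappa^2/\ell(D)^2]\le432/V^{(X)}$.

*Proof.* The claim is invariant to the location and scale of the dose, so take $\mu=0$ and $V=1$. Then $W'(y)=-yp(y)$.

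For $\eta>0$, the function $W_\eta=(W-\eta)_+$ has compact support in $J$. Hence $Q_\eta=\int W_\eta^2p/h^2$ is finite. Lemma B.2, integration by parts, and Cauchy–Schwarz give
$$
\begin{aligned}
rQ_\eta&\le\int W_\eta^2\left\{\frac3h+y\Big(\frac1h\Big)'\right\}\mathrm dy\\
&=2\int\frac{W_\eta}h\,(W_\eta+y^2p)\,\mathrm dy
\le2Q_\eta^{1/2}\,\|\kappa+D^2\|.
\end{aligned}
$$
Since $W/h=\kappa/\ell$, monotone convergence yields $r^2E[\kappa^2/\ell^2]\le4\|\kappa+D^2\|^2$.

For nondecreasing, locally Lipschitz $u$, Tonelli's theorem gives $E[\kappa u'(D)]=E[Du(D)]$. Taking $u=y^3/3$ gives $E[\kappa D^2]=E[D^4]/3\le3$. Taking $u'=\min(\kappa,N)$ gives
$$E[u'^2]\le E[\kappa u']=E[Du]\le(12E[u'^2])^{1/2}.$$
Letting $N\to\infty$ shows that $E[\kappa^2]\le12$. Thus $\|\kappa+D^2\|^2\le12+6+9=27$, and $E[\kappa^2/\ell^2]\le108/r^2$. Lemma B.1(iii) completes the proof. ∎

### B.2 The upper bound

*Proof of Theorem 1.* We construct the weight, bound the norm of the implied function $a$, and check that $a$ is an adjustment.

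**Step 1: the weight.** On $J$, define
$$b(d)=2\epsilon\ell(d),\qquad T=\min\{R/b(d),1\},\qquad \bar T(d)=E[T\mid D=d].$$
Lemma B.1(i) gives
$$\bar T=\int_0^1P(R\ge\lambda b\mid D)\,\mathrm d\lambda\ge\int_0^1(1-2\epsilon\lambda)\,\mathrm d\lambda=1-\epsilon.$$
Set $\xi=T/\bar T$ and $w=\kappa E[\xi\mid D,X]$. Then $0\le w\le\kappa/(1-\epsilon)$ and $E[w\mid D]=\kappa$. Also $(w-\kappa)_+\le\epsilon w$, so $E|w-\kappa|=2E[(w-\kappa)_+]\le2\epsilon$. Thus $w$ satisfies (3).

**Step 2: the norm.** For fixed $(x,z)$, $T$ is locally Lipschitz in $d$. Its derivative $\dot T$ equals $(\partial_dR-Tb')/b$ on $\{0<R<b\}$ and vanishes almost everywhere else. Lemma B.1(i) and (ii) give
$$|\dot T|\le\frac{1+4\epsilon}{b}\,\mathbf 1\{0<R<b\},\qquad E[\dot T^2\mid D]\le\frac{(1+4\epsilon)^2}{2\epsilon\ell^2}.\tag{B.2}$$
Write
$$\Omega(d,x)=w(d,x)f(d,x)=W(d)\,\frac{\int T\,\mathrm dz}{\iint T\,\mathrm dx\,\mathrm dz}.$$
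By (B.2) and Fubini's theorem, both integrals are locally absolutely continuous in $d\in J$ and may be differentiated under the integral sign. The denominator equals $p\bar T>0$. Since $W'=-\alpha p$, we obtain $\partial_d\Omega=-af$, where
$$a=E\Big[\alpha\xi-\frac\kappa{\bar T}\big(\dot T-\xi E[\dot T\mid D]\big)\,\Big|\,D,X\Big].$$
Conditional on $D$, we have $E[\xi]=1$ and $E[\xi^2]\le1/(1-\epsilon)$. With all moments still conditional on $D$, the triangle and Cauchy–Schwarz inequalities give
$$\|\dot T-\xi E[\dot T]\|\le\operatorname{sd}(\dot T)+\operatorname{sd}(\xi)\,|E[\dot T]|\le\|\xi\|\,\|\dot T\|.$$
Combining these bounds with (B.2),
$$\|a\|\le\frac1{\sqrt{(1-\epsilon)V}}+\frac{1+4\epsilon}{(1-\epsilon)^{3/2}\sqrt{2\epsilon}}\,\|\kappa/\ell\|.$$
Lemma B.3 and $V\ge V^{(X)}$ imply, for $\epsilon\le1/10$,
$$\sqrt{\epsilon V^{(X)}}\,\|a\|\le\frac13+\frac{1.4\sqrt{216}}{0.9^{3/2}}<\sqrt{600}.$$

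**Step 3: balance.** Since $a$ is integrable, $\Omega(\cdot,x)$ has limits at both ends of $J$ for almost every $x$. Moreover, $\Omega\ge0$, and $\int\Omega(d,x)\,\mathrm dx=W(d)$ tends to zero at both ends. Fatou's lemma shows that the limits are zero for almost every $x$. Hence $E[a\mid X]=0$ and $w_a=w$. ∎

### B.3 The lower bound and the rate

*Proof of Theorem 2.* Let $\sigma=\sqrt{1-\varrho^2}$. The variable $D-2$ has density $(2/\pi)\sqrt{1-y^2}$. Therefore
$$V=\tfrac14,\qquad V^{(X)}=\tfrac{\sigma^2}4,\qquad \kappa=\tfrac43\{1-(D-2)^2\}.$$
The variable $B=X'/\sqrt{1-X^2}$ is uniform on $(-1,1)$ and independent of $X$. Thus $E[(D-2)^2\mid B]=\varrho^2/4+3\sigma^2B^2/4\le3/4$, and $E[\kappa\mid B]\ge1/3$.

For $\delta\in(0,1]$, define a function of $(D,X)$ by
$$\phi_\delta=\sigma\sqrt{1-X^2}\,\operatorname{sign}(B)\,(|B|-1+\delta)_+ .$$
Direct calculation gives
$$\partial_d\phi_\delta=\mathbf 1\{|B|>1-\delta\},\qquad E[\phi_\delta^2]=V^{(X)}\delta^3,\qquad E[\kappa\,\partial_d\phi_\delta]\ge\delta/3.\tag{B.3}$$
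If $a\in\mathcal A_\epsilon$, then $E[(\kappa-w_a)_+]\le\epsilon$. By (2),
$$\|a\|\,(V^{(X)}\delta^3)^{1/2}\ge E[w_a\,\partial_d\phi_\delta]\ge\delta/3-\epsilon.$$
Taking $\delta=9\epsilon$ gives $E[a^2]\ge4/(729\,\epsilon V^{(X)})$, which proves the bound. For $\epsilon=0$, letting $\delta\downarrow0$ contradicts $\|a\|<\infty$. ∎

*Proof of Corollary 1.* Put $\delta=(nV^{(X)})^{-1/3}\le1/10$. Use $\mathbb P_n[aY]$ with the adjustment of Theorem 1 at $\epsilon=\delta$. Its bias is at most $2\delta$, and its variance is at most $600/(n\delta V^{(X)})=600\delta^2$.

For the lower bound, take $Y\in\{-1,1\}$ with conditional mean either $0$ or $\phi_\delta$. By (B.3), the targets differ by at least $\delta/3$, and the chi-squared divergence for one observation is $E[\phi_\delta^2]=1/n$. The Kullback–Leibler divergence between the samples is therefore at most one. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Le Cam's two-point bound gives risk at least $(\delta/6)^2(1-2^{-1/2})/2>\delta^2/250$. ∎

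### B.4 General designs

*Proof of Proposition 3.* Let $\Lambda u=u(D)-E[u(D)\mid X]$, viewed as a map into the Hilbert space of adjustments. Its adjoint is $\Lambda^*a=E[a\mid D]$. We have $\Lambda^*\Lambda=I-K$, where $K$ is the transition operator of $(D_j)$, which is self-adjoint with $0\le K\le I$.

For $\lambda\in(0,1)$, set $u_\lambda=(I-\lambda K)^{-1}\alpha$ and $s_\lambda=\langle\alpha,u_\lambda\rangle$. As $\lambda\uparrow1$,
$$s_\lambda\uparrow s=\sum_{j\ge0}\langle\alpha,K^j\alpha\rangle=\frac1V\sum_{j\ge0}\operatorname{Corr}(D_0,D_j).$$
Since $I-\lambda K$ dominates both $I-K$ and $(1-\lambda)I$,
$$\|\Lambda u_\lambda\|^2\le s_\lambda,\qquad(1-\lambda)\|u_\lambda\|^2\le s_\lambda.$$

If $\Lambda^*a=\alpha$, then $s_\lambda=\langle a,\Lambda u_\lambda\rangle\le\|a\|\sqrt{s_\lambda}$, so $\|a\|^2\ge s$. Conversely, if $s<\infty$, then $\Lambda u_\lambda$ has a weak limit point $a$ with $\|a\|^2\le s$. It is feasible because $\Lambda^*\Lambda u_\lambda=\alpha-(1-\lambda)Ku_\lambda\to\alpha$.

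As a weak limit of additive functions, $a$ is orthogonal to the residual from the additive projection of $Y$. Hence $E[aY]=E[a\{u(D)+v(X)\}]=E[\alpha u(D)]$. ∎

## Appendix C. Proofs for estimation

Assumptions 3 and 4 hold throughout. We first record that
$$\int|\widehat W-W|=O_p(n^{-1/2}),\qquad\mathbb P_n|\hat\kappa-\kappa|\to_p0.\tag{C.1}$$
The first claim follows by integrating, over the bounded set $J$, the inequality
$$|\widehat W(d)-W(d)|\le\max_i|\hat\alpha_i-\alpha_i|+|(\mathbb P_n-P)[\alpha\mathbf 1\{D>d\}]|.$$

For the second, let $\Pi_n$ average over the sample points in each bin. Then
$$\mathbb P_n|\hat\kappa-\Pi_n\kappa|\le\int|\widehat W-W|+\sum_C|(\mathbb P_n-P)[\kappa\mathbf 1_C]|.$$
The sum has mean at most $(K_nE[\kappa^2]/n)^{1/2}\to0$, since $E[\kappa^2]\le12$. For continuous $v$, we also have $\mathbb P_n|\Pi_n\kappa-\kappa|\le2\mathbb P_n|\kappa-v|+o(1)$. Approximating $\kappa$ in $L_1$ by such $v$ proves the claim.

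**Lemma C.1 (Sample correction).** *Let $a\in\mathcal A_1$, $w=w_a$, and $\eta\in(0,1)$. There are vectors $\tilde a,\tilde w$ with $\|\tilde a-a\|_n\le\eta$, $|\tilde w_i-w_i|\le\eta w_i$, and $I_n(\tilde a,\tilde w)=o_p(n^{-1/2})$.*

*Proof.* First, $w\in L_2$. To the right of the mode of $f(\cdot,x)$, Cauchy–Schwarz gives
$$(wf)^2(d,x)\le|\mathcal B_0|\,f(d,x)\int a^2(s,x)f(s,x)\,\mathrm ds.$$
To the left of the mode, the same bound follows from $wf=-\int_{-\infty}^daf$. Hence $\|w\|\le|\mathcal B_0|\,\|a\|$.

For $\pi=(\phi,v)\in\mathcal F\times\mathcal L$, put
$$\Gamma_n(\pi)=(\mathbb P_n-P)[a\phi-w\,\partial_d\phi+wv]-\int(\widehat W-W)v.$$
By (2), (3), and symmetry of the classes, $I_n(a,w)=\sup_\pi\Gamma_n(\pi)$.

The classes $\mathcal F$, $\partial_d\mathcal F$, and $\mathcal L$ have sup-norm entropy of order $\zeta^{-\gamma}$ at scale $\zeta$, for some $\gamma<2$. Multiplication by $a$ or $w$ turns sup-norm covers into $L_2$ brackets. The bracketed functions in $\Gamma_n$ therefore form a Donsker class (van der Vaart, 1998, Theorem 19.5 and Example 19.9). With (C.1), this gives $\sup_\pi|\Gamma_n|=O_p(n^{-1/2})$.

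The allowed perturbations and $\mathcal F\times\mathcal L$ are convex and compact, and the criterion is affine in each. The minimax theorem bounds the smallest attainable imbalance by
$$\sup_\pi\{\Gamma_n(\pi)-\eta\,\mathbb P_n[q_\pi]\},\qquad q_\pi=|\phi|+w|v-\partial_d\phi|.\tag{C.2}$$
Let $N(\pi)$ be the supremum of $|\phi|+|\partial_d\phi|+|v|$ over the support of $(D,X)$. If $E[q_\pi]=0$, then $\phi$ and $\partial_d\phi$ vanish on that support, which is convex with nonempty interior. It follows that $\int W|v|=0$, so $N(\pi)=0$.

Compactness of $\mathcal F\times\mathcal L$ in $C^1\times C^0$ now gives $\inf_{N(\pi)\ge\zeta}E[q_\pi]>0$ for each $\zeta>0$. It also gives a uniform law of large numbers for $q_\pi$. With probability tending to one, the expression in (C.2) is therefore negative whenever $N(\pi)\ge\zeta$.

On $\{N(\pi)<\zeta\}$, the bracketed function in $\Gamma_n$ has $L_2$ norm at most $\zeta(\|a\|+\|w\|)$. The remaining term is at most $\zeta\int|\widehat W-W|$. Asymptotic equicontinuity and (C.1), with $\zeta\downarrow0$, show that (C.2) is $o_p(n^{-1/2})$. ∎

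**Lemma C.2 (Lower bound on the norm).** *If $(a_n,w_n)$ is feasible in (5) with probability tending to one and $I_n(a_n,w_n)\to_p0$, then $\|a_n\|_n^2\ge\mathcal V(\epsilon)-o_p(1)$.*

*Proof.* Any subsequence has a further subsequence along which, almost surely, feasibility eventually holds and $I_n$ and both quantities in (C.1) tend to zero. Almost surely, $\mathbb P_n$ and $\kappa\mathbb P_n$ also converge weakly to $P$ and $\kappa P$ on $\mathcal B$. Fix such an outcome, and suppose $\|a_n\|_n\to c<\infty$ along some further subsequence.

The measures $a_n\mathbb P_n$ and $w_n\mathbb P_n$ have bounded total variation, the latter because $1\in\mathcal L$. Pass to weak limits $\nu_1$ and $\nu_2\ge0$. For continuous $\phi$, $|\int\phi\,\mathrm d\nu_1|\le c\|\phi\|$. Thus $\nu_1=aP$ for some $a$ with $\|a\|\le c$.

Since $I_n\to0$, every smooth $\phi$ satisfies $E[a\phi]=\int\partial_d\phi\,\mathrm d\nu_2$. Functions of $x$ alone give $E[a\mid X]=0$. Every smooth function is the $d$-derivative of a smooth function, so (2) gives $\nu_2=w_aP$. In particular, $w_a\ge0$.

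The second term of $I_n$ shows that the dose marginal of $\nu_2$ has density $W$. Total variation is weakly lower semicontinuous, so the constraint in (5) and (C.1) give $E|w_a-\kappa|\le2\epsilon$. Hence $a\in\mathcal A_\epsilon$ and $c^2\ge\mathcal V(\epsilon)$. ∎

*Proof of Theorem 3.* The set $\mathcal A_\epsilon$ is nonempty by Theorem 1. It is closed and convex because $a\mapsto w_a$ is linear and continuous into $L_1$. It therefore has a unique minimum-norm element $a_\epsilon$.

For $\gamma\in(0,1)$, the weight of $(1-\gamma)a_\epsilon+\gamma a_{\epsilon/2}$ is within $(2-\gamma)\epsilon$ of $\kappa$ in $L_1$. Apply Lemma C.1 to this adjustment with $\eta=\gamma\epsilon/2$. By (C.1), the resulting pair is feasible with probability tending to one. Letting $\gamma\downarrow0$ slowly gives a sequence $(\tilde a,\tilde w)$, feasible with probability tending to one, such that
$$\|\tilde a-a_\epsilon\|_n\to_p0,\qquad nI_n(\tilde a,\tilde w)^2\to_p0.$$
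Optimality implies
$$\|\hat a\|_n^2+nI_n(\hat a,\hat w)^2\le\mathcal V(\epsilon)+o_p(1).$$
Lemma C.2 then gives $\|\hat a\|_n^2\to_p\mathcal V(\epsilon)$ and $nI_n(\hat a,\hat w)^2\to_p0$. The same lemma applies to the midpoint of the two pairs, so
$$\|\hat a-\tilde a\|_n^2=2\|\hat a\|_n^2+2\|\tilde a\|_n^2-4\|(\hat a+\tilde a)/2\|_n^2\le o_p(1).$$
Thus $\|\hat a-a_\epsilon\|_n\to_p0$. Cauchy–Schwarz gives $\hat\theta\to_pE[a_\epsilon Y]$, proving (i).

For (ii), write
$$\hat\theta-\theta_n=\mathbb P_n[a_\epsilon(Y-m)]+\mathbb P_n[(\hat a-a_\epsilon)(Y-m)]+\mathbb P_n[\hat am-\hat w\,\partial_dm].$$
The last term is bounded by a fixed multiple of $I_n(\hat a,\hat w)$. Given the doses and covariates, the middle term has mean zero and variance at most a constant times $\|\hat a-a_\epsilon\|_n^2/n$. Both terms are $o_p(n^{-1/2})$, and the central limit theorem applies to the first.

For (iii), part (i) gives $\mathbb P_n|\hat a^2-a_\epsilon^2|\to_p0$. Truncating the integrable function $a_\epsilon^2$ shows that $\mathbb P_n[a_\epsilon^2|\hat m-m|]\to_p0$. Boundedness of $Y$ and $\hat m$ and the law of large numbers complete the proof. ∎
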